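# Analog Perceptrons on Gray Figures: A Noncommutative Euler Number

Claude

*Autonomous unpublished manuscript*

On nonblank black-and-white figures, every topological predicate computed by perceptrons of bounded order is a function of the Euler number (Minsky and Papert, 1969). We show that the corresponding statement fails for three gray levels, and we find its replacement for plane figures in which no three levels meet at a point.

Each region of such a figure carries a noncommutative power series. Let $\rho$ be the first degree at which two such figures differ, either in the span of these series or in their sum weighted by Euler numbers. The least order of a topological predicate separating the two figures lies between $\rho-1$ and $4\rho+1$, whatever real levels they use.

For analog perceptrons without a threshold, and any finite set of levels, we determine all topological invariants of finite order, both on these figures and on unrestricted figures. Pixels are hexagonal throughout.

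## I. INTRODUCTION

Uesaka (1971) extended the notion of order to perceptrons with real inputs. His motives were to handle gray pictures and to learn how analog neurons differ from digital ones. He evaluated the order of several symmetric functions and left the geometry of two-dimensional figures open.

In the digital theory, the principal geometric result is that, apart from blankness, the Euler number is all the topology a perceptron of finite order can see (Minsky and Papert, 1969, Chapter 5). Three questions therefore arise.

(a) Does a perceptron see more of a gray figure than the Euler numbers of its levels?

(b) Given two gray figures, what order is needed to tell them apart by a topological property?

(c) Which real-valued topological invariants are analog perceptrons of finite order?

The answer to (a) is yes, because three levels can be arranged in a cycle and two cannot. For figures in which no three levels meet, a class containing all black-and-white figures, we answer (b) within a constant factor. With two levels the required order is either at most 5 or infinite. With three it takes arbitrarily large finite values. We answer (c) for every finite set of levels, with and without the restriction on meeting levels. Question (b) for unrestricted figures is not settled here.

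Several ingredients come from earlier work. Averaging over permutations and switching networks are methods of Minsky and Papert. The turns of Section III resemble the mutations of Conway (1970), and the turn in Lemma 2 is the bypass move of Honda (2000). Theorem 2 uses the folding of Stallings (1983). Our series are those of Magnus (1935), the discrete form of the iterated integrals of Chen (1957). Euler numbers weighted by powers of a winding number occur in the theory of plane curves (Viro, 1996; Lanzat and Polyak, 2013). Podkorytov (2011) studies a related notion of order for homotopy invariants, without a threshold.

Section II constructs the new invariants. Section III finds the topological information that is invisible at every finite order. Section IV determines how much becomes visible at each order. Section V treats perceptrons without a threshold.

## II. GRAY FIGURES

The plane is tiled by regular hexagons, called *pixels*. This amounts to a square array in which one of the two diagonal directions counts as adjacency. A *retina* is a finite set of pixels. A *pattern* on it assigns a real *level* to each of its pixels and level 0 to all others. An *analog perceptron of order at most $k$* is a finite sum of arbitrary real functions, each depending on at most $k$ pixels.

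DEFINITION 1. A *figure* is a division of the plane into finitely many closed connected polygonal *regions*, each with a real level. There is one unbounded region, of level 0. A small disc about any point must consist of one, two or three sectors with distinct levels. A point with three sectors is a *junction*. A *contour figure* is a figure without junctions. Two figures are *equivalent* if an orientation-preserving homeomorphism of the plane carries one to the other and preserves levels.

Every pattern is a figure. Conversely, a finite polygonal plane graph with degrees at most 3 can be carried into the edges of the tiling by a homeomorphism: magnify it and approximate its edges by disjoint paths. Thus every figure is equivalent to a pattern.

We write $X+Y$ for two figures placed side by side. The borders of a contour figure are disjoint closed curves, its *contours*. Its regions form a tree rooted at the unbounded region, and this tree with its levels determines the figure up to equivalence. The Euler number $\chi(B)$ of a bounded region is one minus its number of holes.

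DEFINITION 2. A *topological invariant* is a real function on figures, or on contour figures, that is constant on equivalence classes. It has *order at most $k$* if, on every retina, it agrees on the patterns of its domain with an analog perceptron of order at most $k$. A *topological predicate* is an invariant with values 0 and 1. It has *threshold order at most $k$* if, on every retina, it agrees in the same sense with $[h>0]$ for an analog perceptron $h$ of order at most $k$.

Here $h$ itself need not be invariant.

For example, give the steps $0\to1$, $1\to2$, $2\to0$ the value $+1$, their reverses the value $-1$, and all other steps the value 0. Add these values along a path from the unbounded region to a region $B$ of a contour figure. Since the regions form a tree, the result $\eta(B)$ is independent of the path. It can therefore be read along a row of pixels, at order 2.

Let $X$ consist of concentric regions with levels $0,1,2,0,1$, from the outside inward. Let $X'$ be obtained by moving the central disc into the unbounded region. The two figures have equally many contours of each kind, and hence the same Euler number at each level. Yet $\sum_B\chi(B)\eta(B)^2$ is 16 for $X$ and 10 for $X'$. Formula (3) below computes this sum at order 7.

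To obtain all invariants of this kind, take a noncommuting indeterminate $y_{ab}$ for each pair of reals $a<b$. In the ring of formal power series over $\mathbb Q$, put
$$g_{ab}=1+y_{ab},\qquad g_{ba}=g_{ab}^{-1},\qquad g_{aa}=1 .$$

DEFINITION 3. Let $0=u_0,u_1,\dots,u_n$ be the levels along a path from the unbounded region to a region $B$ of a contour figure $X$. The *signature* of $B$ is
$$M(B)=g_{u_0u_1}g_{u_1u_2}\cdots g_{u_{n-1}u_n}. \tag{1}$$
It is independent of the path. Let $M_r$ denote its part of degree at most $r$, and put
$$L_r(X)=\operatorname{span}_{\mathbb Q}\{M_r(B)-1\},\qquad E_r(X)=\sum_B\chi(B)\,(M_r(B)-1), \tag{2}$$
where $B$ runs over the bounded regions.

PROPOSITION 1. *Let $r\ge1$. Each coefficient of $E_r$ has order at most $2r+3$ on contour figures. If two contour figures differ in $L_r$ or in $E_r$, they are separated by a topological predicate, defined on all figures, of threshold order at most $4r+1$.*

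*Proof.* Let $\ell$ be a linear functional involving finitely many coefficients. For a pixel $p$, form the product (1) along its row, from the far left up to $p$, and let $\lambda(p)=\ell(M_r-1)$. A term of degree at most $r$ involves at most $r$ nonconstant factors, each determined by two pixels. Hence $\lambda(p)$ has order at most $2r$. It takes finitely many values, and on a contour figure it vanishes in the unbounded region.

Let $\sigma$ run over the sets of one, two or three mutually adjacent pixels meeting the convex hull of the retina, and choose $p_\sigma\in\sigma$. Euler's formula, applied to each bounded region, gives
$$\ell(E_r)=\sum_\sigma(-1)^{|\sigma|-1}\,[\text{all pixels of }\sigma\text{ have one level}]\;\lambda(p_\sigma). \tag{3}$$
This has order at most $2r+3$. Figures with different $E_r$ are thus separated by some $[\ell(E_r)>t]$.

If the spaces $L_r$ differ, choose $\ell$ vanishing on just one of them. The predicate "$\ell$ does not vanish on $L_r$" is $[\sum_p\lambda(p)^2>0]$, of threshold order at most $4r$.

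Finally, the number of junctions has order 3. Subtracting a large multiple of it makes either predicate false on all figures with junctions. Q.E.D.

## III. ROTATION-INVARIANCE THEOREM

In this section and the next, $\psi$ is a topological predicate of threshold order at most $k$, and all figures lie in its domain. A finite rational combination $\sum c_iA_i$ of patterns on one retina is called *null* if $\sum c_ih(A_i)=0$ for every $h$ of order at most $k$. We need two forms of the group-invariance argument.

LEMMA 1. (i) *Let $X_\varepsilon$, $\varepsilon\in\{0,1\}^m$, be patterns on one retina, each pixel depending on at most one $\varepsilon_i$. If $\psi(X_\varepsilon)=\theta(\sum\varepsilon_i)$, then the sequence $\theta(0),\dots,\theta(m)$ changes value at most $k$ times.*

(ii) *If the combination $\sum_{i=1}^NA_i-\sum_{i=1}^NB_i$ is null, then for every figure $X$,*
$$\psi(X+A_1+\dots+A_N)=\psi(X+B_1+\dots+B_N).$$

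*Proof.* (i) Let $\psi=[h>0]$. Then $h(X_\varepsilon)$ is a polynomial of degree at most $k$ in $\varepsilon$. Its average over permutations is a polynomial $p(j)$ of degree at most $k$ in $j=\sum\varepsilon_i$, positive exactly when $\theta(j)=1$. For small $\delta>0$, each change of $\theta$ gives a root of $p-\delta$.

(ii) Take a retina consisting of $N$ widely separated copies of the given one and a further part holding $X$. Place the $A_i$ in the copies in a random order. All placements are equivalent, so it suffices to show that the mean of $h$ is the same as for the $B_i$.

Only finitely many levels occur. We may therefore assume that $h=h_1\cdots h_s$, where the factors look at different copies and at no more than $k$ pixels in all. The mean is a constant times $\sum h_1(A_{i_1})\cdots h_s(A_{i_s})$, summed over distinct indices. By inclusion and exclusion, this is a fixed polynomial in the sums $\sum_i\prod_{j\in J}h_j(A_i)$. Each product here has order at most $k$, so these sums are unchanged when $A$ is replaced by $B$. Q.E.D.

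DEFINITION 4. Let $D$ be a polygonal disc whose boundary avoids the junctions of $X$ and crosses its borders transversally. Let $t$ be an orientation-preserving piecewise linear homeomorphism of $D$, of finite period, that preserves the levels along $\partial D$. Replacing the contents of $D$ by their image under $t$ is called a *turn*. We write $X\approx X'$ if the figures are connected by turns and equivalences.

THEOREM 1. *If $X\approx X'$, then $\psi(X)=\psi(X')$.*

*Proof.* Consider one turn. Up to equivalence, its result depends only on the restriction of $t$ to $\partial D$. In suitable coordinates this restriction is a rotation through an angle $\omega$, a rational multiple of $2\pi$, and a collar of $\partial D$ consists of radial sectors invariant under the rotation.

Choose $m$ disjoint concentric annuli in the collar. In the figure $X_\varepsilon$, let the borders cross the $i$th annulus radially if $\varepsilon_i=0$, and spiral through the angle $\omega$ if $\varepsilon_i=1$. Untwisting the spirals shows that $X_\varepsilon$ is equivalent to the result of $\sum\varepsilon_i$ turns. Thus $\psi(X_\varepsilon)=\theta(\sum\varepsilon_i)$, where $\theta$ is periodic and independent of $m$.

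To pass to patterns, take the curves polygonal and superimpose the borders of all the $X_\varepsilon$. The level of each face of the resulting graph depends on at most one $\varepsilon_i$. Replace each vertex by a small disc, which always receives the level of one fixed adjacent face. This changes no $X_\varepsilon$ up to equivalence. The new graph has degrees at most 3, so it can be carried into the edges of the tiling.

Lemma 1(i), with $m$ large, now shows that $\theta$ is constant. Q.E.D.

A *dot* is a small disc of one level inside a region of another level.

LEMMA 2. *Let an arc cross a region of level $a$ and end at two border points, beyond both of which the level is $b$. Let $Y'$ result from painting a thin strip along the arc with level $b$. Let $Y''$ result instead from placing a dot of level $a$ just beyond either end of the arc. Then $Y'\approx Y''$.*

*Proof.* In $Y''$, prolong the arc to the middle of the dot, and let $D$ be a thin neighborhood of it. The borders meet $D$ in three parallel chords. Number their ends cyclically so that the chords are $16$, $25$ and $34$, the last belonging to the dot.

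The levels along $\partial D$ alternate, so we may turn $D$ by a third of a revolution. The chords become $32$, $41$ and $56$. Outside $D$, the rest of the contour of the dot joins 3 to 4. In a slightly larger disc we are therefore left with just the arcs $12$ and $56$, as in $Y'$. Q.E.D.

Let $T$ be the tree whose vertices are the finite sequences of levels $0=u_0,\dots,u_n$ with $u_i\ne u_{i+1}$ and $u_i\ne u_{i+2}$. Two sequences are adjacent if one extends the other by one term. The root is $(0)$, and the level of a vertex is its last term. Each vertex has exactly one neighbor of every other level.

The tree of regions of a contour figure $X$ therefore has a unique map into $T$ preserving the root, adjacency and levels. Let $S(X)$ be its image. Each contour, crossed inward, maps to an oriented edge. Let $e(X)$ be the formal sum of these edges, where reversing an edge changes its sign. Clearly
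$$S(X+Y)=S(X)\cup S(Y),\qquad e(X+Y)=e(X)+e(Y).$$

THEOREM 2. *Contour figures with the same pair $(S,e)$ are related by $\approx$. Every finite subtree $S$ containing the root, together with every integer combination $e$ of its edges, occurs as such a pair.*

*Proof.* We transform $X$ while marking certain dots. The figure with its marked dots erased is called the *core*. Initially nothing is marked.

Suppose a region $B$ of the core is bounded by two contours with the same level $b$ on their far sides. Join them across $B$ by a strip of level $b$, avoiding marked dots. Cutting this strip again would restore the figure. By Lemma 2 we may instead keep the strip and put a dot of level $b$ in $B$. We do so and mark the dot.

The core loses one contour. Its image in $T$ is unchanged, since the two merged regions had the same image. The sum $e$ is also unchanged, since the dot takes the place of one inner contour of $B$.

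When no such step is possible, the map from the tree of the core to $T$ is locally injective. It is thus an isomorphism onto $S$, and each marked dot maps to an edge of $S$.

Suppose adjacent core regions $U,V$, of levels $a,b$, contain marked dots of levels $b,a$, respectively. By Lemma 2, the dot in $V$ may be traded for a strip joining $V$ to the dot in $U$. Both dots disappear. After all such cancellations, the number and kind of the dots on each edge are determined by $e$. The figure is then determined by $(S,e)$ up to equivalence.

Cores with suitable dots also realize every pair. Q.E.D.

We may accordingly write $\psi(S,e)$. For two levels, $S$ records only blankness and $e$ is the Euler number, so we recover the theorem of Minsky and Papert.

Another application concerns persistent homology, whose computation by networks is studied by Montúfar, Otter and Wang (2020).

PROPOSITION 2. *Suppose that a predicate of figures with nonnegative levels has finite threshold order and depends only on the persistent homology of the sets $\{X\ge t\}$, $t>0$. Then it depends only on $\max X$ and the function $t\mapsto\chi\{X\ge t\}$.*

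*Proof.* Take two figures for which these data agree, and let $0=a_0<\dots<a_n$ be all their levels. In each figure, shrink the surfaces $K_i=\{X\ge a_i\}$ by thin collars whose widths increase with $i$. This preserves the persistent homology and gives a contour figure in which only consecutive levels touch. Its tree $S$ is the path $a_0,\dots,a_n$, and the coefficients of $e$ are the numbers $\chi(K_i)$. Theorems 1 and 2 apply, since turns introduce no new levels. Q.E.D.

## IV. SEPARATION THEOREM

Formula (1) defines $M(v)$ for every vertex $v$ of $T$. For an edge $f$ from $v$ to $v'$, put $\mu_r(f)=M_r(v')-M_r(v)$, and extend linearly. Since $S(X)$ is connected, and since $\chi(B)$ is one minus the number of holes,
$$L_r(X)=\operatorname{span}\{\mu_r(f);\ f\in S(X)\},\qquad E_r(X)=\mu_r(e(X)). \tag{4}$$

We shall convert linear relations among the $\mu_{k+1}(f)$ into null combinations of patterns. The difficulty is that a perceptron can detect an excursion out of $S$, so these patterns must stay inside $S$. The first step is to hide the positions of their contours.

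LEMMA 3. *For every open interval $J$ of rationals, there are finitely supported rational signed measures $\pi_n$ on the increasing $n$-tuples in $J$, with $\pi_0=1$, such that deleting any one coordinate carries $\pi_n$ to $\pi_{n-1}$.*

*Proof.* Let $d_i$ delete the $i$th coordinate. Call measures $\xi_1,\dots,\xi_n$ on increasing $(n-1)$-tuples *compatible* if $d_i\xi_j=d_{j-1}\xi_i$ for $i<j$. We show by induction on $n$, for all $J$ at once, that there is then a measure $\zeta$ with $d_i\zeta=\xi_i$ for every $i$. The lemma follows on taking all $\xi_i=\pi_{n-1}$.

The case $n=1$ is clear. For $n>1$, choose $p\in J$ above all points in use. By subtracting the measures $d_i(\xi_n\times\delta_p)$, we may assume that $\xi_n=0$. Then $d_{n-1}\xi_i=0$ for $i<n$.

Let $t_1<\dots<t_m$ be the last coordinates that occur. Restrict $\xi_i$ to the tuples whose last coordinate is at most $t_l$, and delete that coordinate, obtaining $\xi_i^l$. Then $\xi_i^m=0$ and
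$$\xi_i=\sum_{l<m}\xi_i^l\times(\delta_{t_l}-\delta_{t_{l+1}}).$$
For each $l$, the measures $\xi_1^l,\dots,\xi_{n-1}^l$ are compatible in $J\cap(-\infty,t_l)$. Let $\zeta^l$ solve the problem for them in that interval. Then $\zeta=\sum_{l<m}\zeta^l\times(\delta_{t_l}-\delta_{t_{l+1}})$ is as required. Q.E.D.

A *timed walk* $w$ is a walk in $T$ whose steps occur at increasing rational times. To a step from level $a$ to level $b$ at time $t$, assign a noncommuting symbol $z_{ab}(t)$. Let $\Phi(w)$ be the product of the factors $1+z_{ab}(t)$ over the steps, in order, truncated after degree $k$.

LEMMA 4. *Let finitely many timed walks, each beginning and ending at the root, satisfy $\sum c_w\Phi(w)=0$. There is a null combination $\sum c_wF(w)$ of patterns without junctions such that $S(F(w))$ is the subtree visited by $w$ and $e(F(w))=0$. If every walk makes a step at time 1, we may instead arrange that $e(F(w))$ is that step.*

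*Proof.* Let $t_1<\dots<t_N$ be all the times used. Let $u_j$ be the level of $w$ just after $t_j$, with $u_0=0$. Fix on a retina $N$ consecutive concentric rings, numbered inward, the last being a disc. Fix a spot in the interior of each. In $F(w)$, give ring $j$ the level $u_j$ and its spot the level $u_{j-1}$.

Each step contributes a contour and a dot, which cancel in $e$. For the second version, omit the spot belonging to time 1.

The indicator $[u_j=a]$ equals $[a=0]$, plus the number of steps into level $a$ up to time $t_j$, minus the number of steps out of it. Hence, if $h$ has order at most $k$, then $h(F(w))$ is a polynomial of degree at most $k$ in the indicators of timed steps. Each monomial in these indicators is zero or a coefficient of $\Phi(w)$. Q.E.D.

Introduce also untimed symbols $z_{ab}$, for $a\ne b$, and identify $y_{ab}$ with $z_{ab}$ when $a<b$. For an interval $J$, define a linear map $\Pi_J$ on monomials by
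$$\Pi_J(z_1\cdots z_j)=\int z_1(t_1)\cdots z_j(t_j)\,d\pi_j .$$
It preserves degrees and fixes 1.

Let $f_1,\dots,f_n$ be any oriented edges of $T$, not necessarily consecutive. Let $f_i$ go from $v_i$ to $v_i'$ and have symbol $z_i$. Let $v_0'$ and $v_{n+1}$ be the root. Put
$$G_i=\Pi_{(i,i+1)}\big(M(v_i')^{-1}M(v_{i+1})\big),$$
$$\Theta(f_1,\dots,f_n)=G_0\,(1+z_1(1))\,G_1\cdots(1+z_n(n))\,G_n, \tag{5}$$
again truncated after degree $k$.

LEMMA 5. (i) *If $f_1,\dots,f_n$ form a closed walk $w$ at the root, timed at $1,\dots,n$, then $\Theta=\Phi(w)$.*

(ii) *If all $f_i$ lie in a subtree $S$ containing the root, then $\Theta=\sum c_w\Phi(w)$, with rational coefficients of sum 1, where each $w$ is a closed timed walk in $S$ at the root that crosses $f_i$ at time $i$.*

(iii) *Suppose that $\sum c_f\mu_{k+1}(f)=0$, where all the edges $f$ go from level $a$ to level $b$. Then $\sum c_f\Theta(\dots,f,\dots)=0$, for any one argument of $\Theta$ with the others fixed.*

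*Proof.* (i) In this case every $G_i$ is 1.

(ii) For an untimed walk $w$ of $m$ steps, let $P(w)$ be the product of its factors $1+z_{ab}$. By Lemma 3, integrating $\Phi(w)$ over timings with respect to $\pi_m$ gives $\Pi_J(P(w))$, up to degree $k$. It therefore suffices to express $M(v)^{-1}M(v')$, up to degree $k$, as a combination of products $P(w)$ for walks from $v$ to $v'$ in $S$.

By concatenation, we need only consider one edge, with levels $a<b$. The ascending step has $P=g_{ab}$. For the descending step, put $q=(1+z_{ab})(1+z_{ba})$. Up to degree $k$,
$$g_{ba}=(1+z_{ba})\,q^{-1}=(1+z_{ba})\sum_{j=0}^k(1-q)^j .$$
Each $(1+z_{ba})q^j$ is the product for a walk that descends the edge and then goes up and down it $j$ times. Comparing constant terms gives $\sum c_w=1$.

(iii) Let $v_f$ be the initial vertex of $f$. Then $\mu_{k+1}(f)$ is the truncation of $M(v_f)(g_{ab}-1)$, and $g_{ab}-1$ begins in degree 1. Hence $\sum c_fM(v_f)$ has no term of degree at most $k$.

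The substitution $y\mapsto(1+y)\otimes(1+y)^{-1}-1$ defines a homomorphism from the ring of series to its completed tensor product with its opposite ring. It lowers no degree and sends $M(v)$ to $M(v)\otimes M(v)^{-1}$. Thus $\sum c_fM(v_f)\otimes M(v_f)^{-1}$ has no term of total degree at most $k$.

By (5), $\Theta(\dots,f,\dots)$ is a fixed linear function of the terms of $M(v_f)\otimes M(v_f)^{-1}$ of total degree at most $k$. Q.E.D.

For contour figures $X,X'$, let $\kappa$ be the least threshold order of a topological predicate that separates them. Let $\rho$ be the least $r\ge1$ with $(L_r(X),E_r(X))\ne(L_r(X'),E_r(X'))$. Either number is $\infty$ if no such value exists.

THEOREM 3. *For any two contour figures with real levels,*
$$\rho-1\le\kappa\le4\rho+1. \tag{6}$$
*This holds whether predicates are defined on contour figures or on all figures. Both numbers are infinite if and only if the two figures have the same pair $(S,e)$.*

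*Proof.* The upper bound is Proposition 1. For the lower bound we must show that $\psi(S,e)$ depends only on $L_{k+1}$ and $E_{k+1}$.

Write $\mu=\mu_{k+1}$. Every monomial of $\mu(f)$ ends with the indeterminate belonging to the two levels of $f$. Any linear relation among the $\mu(f)$ therefore splits into one relation for each pair of levels. After we reverse edges and change signs as necessary, Lemma 5(iii) applies to each part.

*Step 1: if $S\subset S'$ and their edges span the same space under $\mu$, then $\psi(S,e)=\psi(S',e)$ for every $e$ on $S$.*

Let $w_0=(f_1,\dots,f_n)$ be a closed walk at the root whose image is $S'$. Each $\mu(f_i)$ is a rational combination of vectors $\mu(f)$, where $f\in S$ has the same ordered pair of levels as $f_i$. Apply Lemma 5(iii) to each argument in turn, and then use parts (i) and (ii). This expresses $\Phi(w_0)$ as a rational combination of vectors $\Phi(w)$ with $w$ in $S$.

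Apply the first version of Lemma 4 and clear denominators. We obtain a null combination $\sum A_i-\sum B_i$ in which $F(w_0)$ occurs among the $A_i$ only. The two lists have the same length, because constants have order 0. Every pattern in them has $e=0$, and all except $F(w_0)$ have their trees in $S$. Lemma 1(ii), with a figure whose pair is $(S,e)$, proves the assertion.

*Step 2: if $c$ is an integer combination of edges of $S$ with $\mu(c)=0$, then $\psi(S,e+c)=\psi(S,e)$.*

Write $c=\sum c_ff$, with every edge ascending. Lemma 5(iii), with $n=1$, gives $\sum c_f\Theta(f)=0$. Expand by Lemma 5(ii), apply the second version of Lemma 4, and clear denominators. We obtain a null combination $\sum A_i-\sum B_i$, with all trees in $S$, such that
$$\sum e(A_i)-\sum e(B_i)=Nc$$
for some integer $N\ge1$. Apply Lemma 1(ii) with a figure whose pair is $(S,\,e-\sum e(B_i))$. It gives $\psi(S,e+Nc)=\psi(S,e)$ for every $e$ on $S$.

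The sequence $\theta(j)=\psi(S,e+jc)$ is thus periodic. Beside a pattern with pair $(S,e)$, reserve $m$ separate places, each either blank or holding a fixed pattern with pair $(S,c)$. Lemma 1(i), with $m$ large, shows that $\theta$ is constant.

Now suppose that $(S,e)$ and $(S',e')$ give the same $L_{k+1}$ and $E_{k+1}$. By (4) and the two steps,
$$\psi(S,e)=\psi(S\cup S',e)=\psi(S\cup S',e')=\psi(S',e').$$
This proves (6).

For the last assertion, we use the fact that sending free generators to the series $1+y_{ab}$ embeds the rational group ring of a free group in the ring of series (Magnus, 1935; Fox, 1953). Distinct vertices of $T$ give distinct reduced words in (1). For large $r$, the polynomials $M_r(v)$ with $v\in S\cup S'$ are therefore linearly independent. By (4), equality of $L_r$ then forces $S=S'$, and equality of $E_r$ forces $e=e'$. The converse is immediate from (4). Q.E.D.

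With two levels, $\rho$ is 1 or $\infty$. A third level produces an infinite hierarchy.

PROPOSITION 3. *For every $n\ge1$ there are two contour figures with levels $0,1,2$ for which $n\le\kappa\le4n+5$.*

*Proof.* Follow the path $0,1,2,0,1,2,\dots$ in $T$. Let $f_j$ be its step $0\to1$ after $j$ complete cycles, and let $S$ be the initial segment ending with $f_n$. Put
$$c=\sum_{j=0}^n(-1)^{n-j}\binom njf_j,\qquad \gamma=g_{01}g_{12}g_{20}.$$
Then $\mu_r(c)$ is the truncation of $(\gamma-1)^ny_{01}$, whose lowest term has degree $n+1$. The pairs $(S,0)$ and $(S,c)$ therefore have $\rho=n+1$. Q.E.D.

## V. CLASSIFICATION THEOREM

We now remove the threshold, as Uesaka does. Throughout this section, levels are restricted to a fixed finite set containing 0. The preceding proofs introduce no new levels, so they remain valid. They apply to a real invariant $\psi$ of order at most $k$ through the predicates $[\psi>t]$. We write $nX$ for the sum of $n$ copies of $X$.

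LEMMA 6. *Let $\psi$ be a topological invariant of order at most $k$. Let $\nu$ be an invariant on the same domain, with values in a finite-dimensional rational vector space, such that $\nu(X+Y)=\nu(X)+\nu(Y)$. Suppose that whenever $\nu(Y)=\nu(Y')$, there is a figure $Z$ with*
$$\psi(2Y+Z+W)=\psi(2Y'+Z+W)\quad\text{for all }W. \tag{7}$$
*Then $\psi$ is a polynomial of degree at most $k$ in $\nu$.*

*Proof.* Beside a fixed pattern, reserve $k+1$ places, each blank or holding a prescribed pattern. Every partial function misses one of these places. Hence all differences of $\psi$ of order $k+1$ with respect to addition of figures vanish. It follows that $\psi(\sum n_iX_i)$ is always a polynomial of degree at most $k$ in the nonnegative integers $n_i$.

Choose figures $Z_i$ such that the $\nu(Z_i)$ form a basis for the span of the values of $\nu$. Given $X$, write $\nu(X)=\sum\xi_i\nu(Z_i)$. Choose integers $d\ge1$ and $p_i,q_i\ge0$ with $d\xi_i=p_i-q_i$. Let $Z$ satisfy (7) for $Y=dX+\sum q_iZ_i$ and $Y'=\sum p_iZ_i$.

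By (7), the polynomial
$$Q(a,n,c)=\psi\Big(aX+\sum n_iZ_i+cZ\Big)$$
is invariant under translation by $2d\,(1,-\xi,0)$. Being a polynomial, it is invariant under every real multiple of this translation. Therefore $\psi(X)=Q(1,0,0)=Q(0,\xi,0)$. The polynomial $Q(0,\cdot\,,0)$ does not depend on $X$. Q.E.D.

THEOREM 4. *For a finite set of levels, a topological invariant of contour figures has finite order if and only if it is a polynomial in the coefficients of some $E_r$. An invariant of order $k$ has degree at most $k$ in $E_{k+1}$. A polynomial of degree $d$ in $E_r$ has order at most $d(2r+3)$.*

*Proof.* Apply Lemma 6 with $\nu=E_{k+1}$ and $Z=Y+Y'$. The two figures in (7) have the same tree $S$ and the same $E_{k+1}$, so (7) follows from Theorem 3. The converse follows from Proposition 1. Q.E.D.

For unrestricted figures, let $\nu(X)$ be the vector of *local counts*. Its entries are:

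(i) for each level $a\ne0$, the sum $\chi_a$ of the Euler numbers of the regions of that level;

(ii) for each cyclically ordered triple of levels, the number of junctions of that type.

The classes of $\approx$ form a commutative monoid under addition. Let $\mathcal G$ be its group of differences. Thus $[X]=[X']$ in $\mathcal G$ exactly when $X+Z\approx X'+Z$ for some $Z$.

LEMMA 7. *Let $\alpha$ and $\beta$ be two fillings of a disc that agree near its boundary. The difference $[O\cup\alpha]-[O\cup\beta]$ in $\mathcal G$ is independent of the exterior $O$.*

*Proof.* Fix a point on the boundary of the disc, away from the borders. Suppose first that in two exteriors $O,O'$ this point can be reached from far away along simple paths with the same sequence of levels.

Place $O\cup\alpha$ and $O'\cup\beta$ side by side, and join the far ends of the paths. The levels along the joined path form a palindrome. The two discs and a thin strip along this path form one larger disc. A half turn of it preserves the strip and exchanges the fillings. Hence
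$$(O\cup\alpha)+(O'\cup\beta)\approx(O\cup\beta)+(O'\cup\alpha).$$

In general, compare both exteriors with a third that contains paths with both sequences of levels. To construct it, attach two suitably painted strips to a collar of the disc and give the rest of the plane level 0. This is a figure because junctions are allowed. Q.E.D.

THEOREM 5. *For a finite set of levels, a topological invariant of all figures has finite order if and only if it is a polynomial in the local counts. An invariant of order $k$ has degree at most $k$, and a polynomial of degree $d$ has order at most $3d$.*

*Proof.* Each local count has order at most 3, which gives sufficiency. For necessity, by Theorem 1 and Lemma 6, it is enough to show that $\nu(X)$ determines $2[X]$.

Modify $X$ in three stages. First, paint a small disc of level 0 over each junction of three nonzero levels. Next, paint such a disc at one point of each junction-free closed border between two nonzero levels. Every border between nonzero levels $a,b$ is now an arc with level 0 at both ends. Finally, paint a thin channel of level 0 along each of these arcs.

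In the resulting figure $X^*$, no two nonzero levels touch, and the numbers $\chi_a$ are unchanged. The tree $S(X^*)$ is a star, and the coefficients of $e(X^*)$ are the $\chi_a$. After one dot of every nonzero level is added, Theorem 2 shows that the $\chi_a$ determine $[X^*]$.

By Lemma 7, each modification changes the class in $\mathcal G$ by an element depending only on its type. The number of border arcs of $X$ between $a$ and $b$ is half the number of junctions containing both levels. Therefore
$$[X]=(\text{an element determined by }\nu(X))+\sum_{\{a,b\}}n_{ab}(X)\,\tau_{ab}. \tag{8}$$
Here $n_{ab}$ counts the junction-free closed borders between nonzero levels $a,b$, and the $\tau_{ab}$ are fixed elements of $\mathcal G$.

The concentric figures with levels $0,a,b$ and $0,a,b,a,b$ have the same local counts, and they are related by $\approx$ by Theorem 2. Their values of $n_{ab}$ are 1 and 3. Thus $2\tau_{ab}=0$, and (8) gives the assertion. Q.E.D.

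COROLLARY 1. *If $X$ and $X'$ have the same local counts, then for every $k$ there is a figure $Z$ such that no topological predicate of all figures, of threshold order at most $k$, separates $X+Z$ from $X'+Z$.*

*Proof.* By the preceding proof, $2X+Z_0\approx2X'+Z_0$ for some $Z_0$. The sequence $\theta(j)=\psi(Z_0+jX+(k+1-j)X')$, for $0\le j\le k+1$, therefore has period 2. By Lemma 1(i) it is constant. Take $Z=Z_0+kX'$. Q.E.D.

## VI. CONCLUDING REMARKS

For contour figures, the difference between digital and analog perceptrons lies in the graph of levels that touch. When this graph is a tree, as it is for two levels or for gradual shading, perceptrons of finite order see only the graph and Euler numbers. When it has a cycle, they also see how the nesting of regions winds around that cycle. Theorem 3 gives the order needed to see each part of this information.

Junctions can conceal the additional information, as Corollary 1 shows. It remains open to decide exactly when a threshold perceptron separates two given figures with junctions, with no figure added to them. Theorem 1 gives a necessary condition for separation, and we do not know whether it is sufficient. The best constants in (6) are also unknown.
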